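# Rigidity of Neuron Tuning in Rectified Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

Hidden layers are usually compared through their kernels, using the Procrustes distance or centered kernel alignment (CKA). Both measures ignore rotations of the activations, so they appear to say nothing about individual neurons. We determine how much they say for ReLU and Leaky ReLU layers. For bias-free layers of width $n$ with $m$ Gaussian inputs, Procrustes distance $\varepsilon$ forces the neurons to match, up to the signs of their weight vectors, with mean squared error $O(\varepsilon\min(m,\log n)^{3/4})$. Nothing is assumed about the weights, and the bound is optimal up to a constant whenever it is below one. Recovering the signs, or using CKA instead, costs a further factor of the square root of the layers' overcompleteness, and this factor is unavoidable. A bound polylogarithmic in the width persists with biases and for sub-Gaussian inputs perturbed by Gaussian noise. We also derive a consequence for linear mode connectivity.

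## 1. Introduction

Independently trained networks often learn similar representations (Li et al., 2016; Kornblith et al., 2019). Similarity can mean that two layers have the same *geometry*, so that their activations agree after a rotation. CKA and the Procrustes distance measure this (Kornblith et al., 2019; Williams et al., 2021). It can also mean that they have the same *tuning*, so that their activations agree after the neurons are matched. The soft matching distance measures this (Khosla & Williams, 2023).

Tuning determines geometry, but for unconstrained tuning curves the converse is false. Khosla & Williams (2023) therefore treat shared tuning and merely shared geometry as competing hypotheses, and note that the relation between the two kinds of measure is poorly understood. Experiments find shared single-neuron axes across networks and brains (Khosla et al., 2024), although the agreement is incomplete (Brown et al., 2023). Yamins & Nayebi (2026) showed that the nonlinearity can force axes to align once the alignment error is small enough. This leaves the quantitative problem: *how closely must the geometry of two wide layers agree before their neurons must agree?* If the required accuracy were exponentially small in the width, the implication would never apply in practice.

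In this work, we solve the problem for bias-free rectified layers with Gaussian inputs. The required Procrustes accuracy is of order $\min(m,\log n)^{-3/4}$, provided that a neuron may be matched to one with the opposite weight vector. We give corresponding bounds for signed matching and for CKA, and construct layers that attain all three bounds. We then extend the first result, with weaker exponents, to biases and non-Gaussian inputs.

## 2. Preliminaries

Let $\sigma(z)=\max(z,az)$ with $a\in[0,1)$, let $m,n\ge2$, and let $x\sim N(0,I_m)$. Positive constants $c,C$, and those implicit in $\asymp$, depend only on $a$. Put
$$\Lambda=\min\{m,\log(2n)\}.$$

For a unit vector $u$, let $\phi_u\in L^2$ be the function $\sigma(u\cdot x)$, centered and scaled to unit variance. A *layer* $A$ consists of unit vectors $w_1,\dots,w_n$ and masses $p_i\ge0$ that sum to one. Its weight distribution, representation and equivalent kernel (as an operator on $L^2$) are
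$$\mu=\sum_i p_i\delta_{w_i},\qquad h_A=(\sqrt{p_i}\,\phi_{w_i})_{i\le n},\qquad K_A=\sum_ip_i\,\phi_{w_i}\otimes\phi_{w_i}.$$
We identify $h_A$ with the operator $H_A:L^2\to\mathbb R^n$ having these rows, so that $K_A=H_A^*H_A$. A second layer $B$ has vectors $v_j$, masses $q_j$ and weight distribution $\nu$.

By homogeneity, every nonzero bias-free layer has this form after centering and overall scaling, with $p_i$ proportional to the squared norm of the $i$th weight vector. Standardizing each neuron instead gives equal masses. Unequal widths are handled by adding neurons of mass zero. An input covariance can be absorbed into the weights, so the setting covers any two layers whose pre-activations are centered and jointly Gaussian.

The two measures of geometry are
$$d_{\rm P}=\min_{Q\in O(n)}\|QH_A-H_B\|_{\rm HS},\qquad d_{\rm CKA}=\sqrt{1-\mathrm{CKA}^2},\quad\text{where }\mathrm{CKA}=\frac{\langle K_A,K_B\rangle}{\|K_A\|_{\rm HS}\|K_B\|_{\rm HS}}.$$
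Here HS denotes the Hilbert–Schmidt norm. The two measures of tuning are
$$d_{\rm SM}^2=\min_\pi\sum_{i,j}\pi_{ij}\|\phi_{w_i}-\phi_{v_j}\|^2,\qquad d_\pm^2=\min_\pi\sum_{i,j}\pi_{ij}\min_{\pm}\|\phi_{w_i}-\phi_{\pm v_j}\|^2,$$
where $\pi$ ranges over couplings of $p$ and $q$. For equal masses, $d_{\rm SM}$ is the soft matching distance, both minima are attained at permutations, and $d_{\rm P}\le d_{\rm SM}$.

The Arc-Cosine Kernel (Cho & Saul, 2009), in its Leaky ReLU form (Tsuchida et al., 2018), states that for $\rho=u\cdot v$,
$$\mathbb E[\sigma(u\cdot x)\sigma(v\cdot x)]=\frac{(1+a)^2}{4}\rho+\frac{(1-a)^2}{2\pi}\Big(\sqrt{1-\rho^2}+\rho\arcsin\rho\Big).\tag{1}$$
Write $\langle\phi_u,\phi_v\rangle=k(\rho)=\sum_{j\ge1}k_j\rho^j$. By (1), $k''$ is a positive multiple of $(1-\rho^2)^{-1/2}$. Hence
$$k_1>0,\qquad k_{2j}\asymp j^{-5/2},\qquad k_{2j+1}=0\quad(j\ge1).\tag{2}$$
In particular $k'(1)<\infty$, and
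$$k_1\|u-v\|^2\le\|\phi_u-\phi_v\|^2\le k'(1)\|u-v\|^2.\tag{3}$$
Write also $k(\rho)^2=\sum_{j\ge2}\beta_j\rho^j$. We have $\beta_2=k_1^2$, $\beta_{2j+1}=2k_1k_{2j}$ and $\beta_{2j+2}\ge k_2k_{2j}$. Therefore
$$\beta_j\ge cj^{-5/2}\quad(j\ge2),\qquad \sum_{j>r}\beta_j\le2\sum_{j>r/2}k_j\le Cr^{-3/2}.\tag{4}$$

The *overcompleteness* of the pair is $\omega=n\max(\|K_A\|_{\rm op},\|K_B\|_{\rm op})\in[1,n]$. If the masses are equal and $W$ has rows $w_i$, then $n\|K_A\|_{\rm op}$ is the top eigenvalue of the neurons' correlation matrix $\sum_jk_j(WW^T)^{\circ j}$. Schur's inequality for entrywise products gives
$$k_1\|W\|_{\rm op}^2\le n\|K_A\|_{\rm op}\le\|W\|_{\rm op}^2.\tag{5}$$
Thus $\omega\asymp n/m$ for tight frames.

The closest earlier work is that of Yamins & Nayebi (2026). They show that affine alignment on both sides of a nonlinearity forces the axes used by a task to align. Their setting is broader than ours, since it allows affine maps, deep layers and general data. The constant in their approximate theorem, however, is attached to a compact family of networks, and its dependence on width and dimension is not specified. Godfrey et al. (2022) identify the exact symmetries that an activation function permits. Harvey et al. (2023) show that $d_{\rm P}$ is the Bures distance between the kernels.

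Other work recovers neurons from the scalar output of a network. Zhou et al. (2021) use high-degree Hermite components to detect well-separated neurons, an idea that we also use. Zheng (2026) learns positive ReLU networks and recovers their directions up to sign without separation, with complexity polynomial in the width. The special difficulty of signs is familiar from network extraction (Rolnick & Kording, 2020).

Our proof passes through Gaussian mixtures. Nguyen (2013) bounds the Wasserstein distance between mixing measures by deconvolution at one noise level, in fixed dimension. We use all noise levels together, which gives a linear inequality whose constant is logarithmic in the number of atoms.

## 3. Matching Neurons from Equivalent Kernels

### 3.1 Matching up to Sign

**Theorem 1.** *Any two layers satisfy $d_\pm^2\le C\Lambda^{3/4}d_{\rm P}$.*

*Proof.* The argument rests on two propositions. Let $\gamma_t$ be the $N(0,tI)$ density and $W_2$ the quadratic Wasserstein distance.

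**Proposition 2.** *Let $\bar\mu,\bar\nu$ be finitely supported probability measures in the unit ball of a Euclidean space, and let $\lambda\ge1$. Suppose that a set $\mathcal Z$ of at most $e^\lambda$ unit vectors satisfies*
$$\max_{z\in\mathcal Z}|z\cdot(u-v)|\ge\tfrac13\|u-v\|\qquad(u\in\operatorname{supp}\bar\mu,\ v\in\operatorname{supp}\bar\nu).$$
*Put $T(t)=\|\bar\mu*\gamma_t-\bar\nu*\gamma_t\|_{L^1}$ and $t_0=1/(4\lambda)$. Then*
$$W_2^2(\bar\mu,\bar\nu)\le112\lambda\int_0^\infty e^{-\lambda t}T(t)\,dt\le C\lambda^{3/4}\Big(\int_0^{t_0}t^{1/2}T(t)^2\,dt\Big)^{1/2}.$$

Appendix A proves this by placing a function with bounded discrete Laplacian between the two Kantorovich potentials. From now on $\lambda=3\Lambda$ and $t_0=1/(4\lambda)$. The weight $t^{1/2}$ corresponds exactly to the decay in (2), as the next statement shows.

**Proposition 3.** *Let $J(z)=\int_0^{t_0}t^{1/2}e^{-(1-z)/(4t)}\,dt$. For real numbers $\xi_u$ indexed by at most $2n$ unit vectors in $\mathbb R^m$,*
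$$\sum_{u,v}\xi_u\xi_vJ\big((u\cdot v)^2\big)\le C\Big\|\sum_u\xi_u\phi_u\Big\|^2,\tag{6}$$
$$\sum_{u,v}\xi_u\xi_vJ(u\cdot v)\le C\Big\|\sum_u\xi_u\,\phi_u\otimes\phi_u\Big\|_{\rm HS}^2.\tag{7}$$

This is proved in Appendix B.

Let $\bar\mu,\bar\nu$ be the images of $\mu,\nu$ under $u\mapsto uu^T$, in the space of $m\times m$ matrices with the Frobenius norm. We have
$$\min_\pm\|u\pm v\|^2\le2-2(u\cdot v)^2=\|uu^T-vv^T\|^2.$$
By (3), it follows that $d_\pm^2\le CW_2^2(\bar\mu,\bar\nu)$.

There are two choices for $\mathcal Z$. One consists of the at most $n^2$ normalized differences of support points. The other consists of the matrices $zz^T$, with $z$ in a $1/4$-net of the sphere of size at most $9^m$. The second choice is valid because a symmetric matrix $X$ of rank at most two satisfies $\max_z|z^TXz|\ge\frac12\|X\|_{\rm op}\ge\frac13\|X\|$. The smaller of the two sets has at most $e^\lambda$ elements.

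Define $g_{u,t}(y)=\gamma_t(y-uu^T)^{1/2}$. A Gaussian integral gives
$$\int g_{u,t}\,g_{v,t}\,dy=e^{-\|uu^T-vv^T\|^2/(8t)}=e^{-(1-(u\cdot v)^2)/(4t)}.$$
Let $G_A(t,y)=(\sqrt{p_i}\,g_{w_i,t}(y))_i$, define $G_B$ likewise, and let $Q$ attain $d_{\rm P}$. Each coordinate of $Qh_A-h_B$ has the form $\sum_u\xi_u\phi_u$. Applying (6) to each coordinate and summing,
$$\int_0^{t_0}t^{1/2}\int\|QG_A(t,y)-G_B(t,y)\|^2\,dy\,dt\le Cd_{\rm P}^2.$$
Since $Q$ is orthogonal, $\|QG_A\|^2=\bar\mu*\gamma_t$, and also $\|G_B\|^2=\bar\nu*\gamma_t$. The Cauchy–Schwarz and reverse triangle inequalities give
$$T(t)^2\le4\int\Big(\sqrt{\bar\mu*\gamma_t}-\sqrt{\bar\nu*\gamma_t}\Big)^2dy\le4\int\|QG_A-G_B\|^2\,dy.$$
Thus $\int_0^{t_0}t^{1/2}T(t)^2\,dt\le Cd_{\rm P}^2$, and Proposition 2 completes the proof. ∎

The step that removes $Q$ is the standard comparison between the Bures and Hellinger distances under a measurement (Fuchs & Caves, 1995).

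### 3.2 Matching with Signs

Since $\sigma(z)-\sigma(-z)=(1+a)z$, the sign of a weight vector affects only the linear part of its neuron. In an overcomplete layer these linear parts overlap heavily, which makes signs harder to see.

**Theorem 4.** *Any two layers satisfy $d_{\rm SM}^2\le C\sqrt\omega\,\Lambda^{3/4}\min(d_{\rm P},d_{\rm CKA})$.*

*Proof.* Now let $\bar\mu,\bar\nu$ be the images of $\mu,\nu$ under $u\mapsto u/\sqrt2$. Proposition 2 applies with either the normalized differences or a $1/4$-net. By (3), $d_{\rm SM}^2\le CW_2^2(\bar\mu,\bar\nu)$.

Fix $\theta\in\mathbb R$ and write $\mu-\theta\nu=\sum_u\xi_u\delta_u$. Put
$$g_{u,t}(y)=\gamma_t(y-u/\sqrt2)^{1/2},\qquad R_t=\sum_u\xi_u\,g_{u,t}\otimes g_{u,t},\qquad f_t=(\bar\mu-\theta\bar\nu)*\gamma_t.$$
If $O$ denotes multiplication by the sign of $f_t$, then $\|f_t\|_{L^1}=\operatorname{tr}(OR_t)\le\sqrt{2n}\,\|R_t\|_{\rm HS}$, because $R_t$ has rank at most $2n$. Since $\int f_t=1-\theta$, we also have
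$$T(t)\le\|f_t\|_{L^1}+|1-\theta|\le2\|f_t\|_{L^1}.$$
Finally, $\|R_t\|_{\rm HS}^2=\sum_{u,v}\xi_u\xi_ve^{-(1-u\cdot v)/(4t)}$. Combining these facts with (7) and Proposition 2,
$$d_{\rm SM}^2\le C\Lambda^{3/4}\sqrt n\,\|K_A-\theta K_B\|_{\rm HS}.$$

For $\theta=1$, the identity
$$K_A-K_B=(QH_A)^*(QH_A-H_B)+(QH_A-H_B)^*H_B$$
bounds the last norm by $2\sqrt{\omega/n}\,d_{\rm P}$. For the minimizing $\theta$, the norm equals $\|K_A\|_{\rm HS}\,d_{\rm CKA}$, and $\|K_A\|_{\rm HS}^2\le\|K_A\|_{\rm op}\operatorname{tr}K_A\le\omega/n$. ∎

**Corollary 5.** *Suppose that $x$ has any rotationally-invariant density with finite second moment, and define the distances using the uncentered functions $\sigma(u\cdot x)/\|\sigma(u\cdot x)\|_{L^2}$. Then the Procrustes bounds of Theorems 1 and 4 still hold, where $\omega$ is computed from the weights as in the Gaussian case.*

*Proof.* Tsuchida et al. (2018, Propositions 1 and 4) show that (1) holds for every such density, up to the factor $\mathbb E[x_1^2]$. The distances depend only on inner products between neurons, so we may take $x$ Gaussian. Centering is then an orthogonal projection that leaves differences of neurons unchanged. Up to a fixed rescaling, it does not increase $d_{\rm P}$ and it preserves $d_\pm$ and $d_{\rm SM}$. ∎

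### 3.3 Biases and General Inputs

The mild dependence on width does not require a symmetric input distribution. It is enough that the input contains some noise.

**Hypothesis 6.** *For some $L\ge1$, the input is $x=x_0+g$, where $g\sim N(0,I_m)$ is independent of $x_0$ and $\mathbb E\exp((w\cdot x_0)^2/L^2)\le2$ for every unit vector $w$. Each neuron is a pair $u=(w,b)$ with $\|w\|=1$ and $|b|\le L$.*

Other noise levels are covered by rescaling. In this setting we define the distances as before, with $\phi_u=\sigma(w\cdot x+b)-\mathbb E\,\sigma(w\cdot x+b)$ and $-u=(-w,-b)$. The masses are the normalized squared weight norms.

**Theorem 7.** *Under Hypothesis 6, any two layers satisfy $d_\pm^2\le C_L\big(d_{\rm P}\log^2(2n)\big)^{1/5}$, where $C_L$ depends only on $L$ and $a$.*

The proof, in Appendix C, filters the neurons so that distant ones become almost orthogonal, and then verifies Hall's matching condition.

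## 4. Sharpness of Results

We return to Gaussian inputs. Write $-A$ for the layer obtained by negating every weight vector of $A$.

**Theorem 8.** *(a) For all $m,n\ge2$ and $\varepsilon>0$,*
$$\sup\{d_\pm^2(A,B):d_{\rm P}(A,B)\le\varepsilon\}\asymp\min\{1,\Lambda^{3/4}\varepsilon\}.$$

*(b) Let $\ell$ be a sufficiently large integer, $m=8\ell$ and $n=2^\ell$. There are layers $A,B$ with equal masses such that both pairs $(A,B)$ and $(A,-A)$ have $\omega\asymp n/m$, and*
$$d_\pm(A,B)\ge c,\qquad d_{\rm P}(A,B)\le C\Lambda^{-3/4},\qquad d_{\rm CKA}(A,B)\le C\omega^{-1/2}\Lambda^{-3/4},$$
$$d_{\rm SM}(A,-A)\ge c,\qquad d_{\rm P}(A,-A)\le C\omega^{-1/2}\Lambda^{-3/4}.$$

Appendix D takes the two layers to be cosets of a random linear code. Part (a) shows that Theorem 1 is optimal for every width, dimension and accuracy. Part (b) shows that both bounds of Theorem 4 are attained up to constants. It also shows that CKA needs the factor $\sqrt\omega$ even when signs are ignored.

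## 5. Implications for Comparing and Merging Networks

### 5.1 Choice of Similarity Measure

The two measures of geometry certify different things. To guarantee that $d_\pm$ is below a fixed tolerance, it suffices that $d_{\rm P}$ is a small multiple of $(\log n)^{-3/4}$. In contrast, the pair $(A,B)$ of Theorem 8 has $\mathrm{CKA}\ge1-C/n$, although no neuron of $A$ has correlation above $1/2$ with a neuron of $B$. The pair $(A,-A)$ shows that a large soft matching distance between overcomplete layers of almost identical geometry can be caused entirely by signs.

The kink of the activation function matters. Suppose that $\sigma$ is replaced by an activation whose coefficients $k_j$ decay exponentially, such as the error function. Inequality (11) in Appendix D then gives $d_{\rm P}(A,B)\le Cn^{-c}$ for the same unmatched pair.

### 5.2 Linear Mode Connectivity

Entezari et al. (2022) conjecture that trained networks can be joined by a straight path of low loss once their neurons are permuted. Our results derive this property from agreement of geometry. Consider networks
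$$f(x)=s\cdot x+\frac1n\sum_io_i\,\sigma(w_i\cdot x),\qquad\|w_i\|=1,\qquad\frac1n\sum_io_i^2\le1.$$
Let $\mathcal R$ be the risk under Gaussian inputs for a loss that is convex and 1-Lipschitz in the prediction.

**Corollary 9.** *Let $f_0,f_1$ be two such networks whose hidden layers are at Procrustes distance $d_{\rm P}$. The network $f_1$ can be reparametrized, without changing its function, so that the networks $f_t$ on the straight line between the parameters satisfy*
$$\mathcal R(f_t)\le(1-t)\mathcal R(f_0)+t\mathcal R(f_1)+C\Lambda^{3/8}\sqrt{d_{\rm P}}\qquad(0\le t\le1).$$
*If only permutations are allowed, this holds with the last term multiplied by $\omega^{1/4}$.*

*Proof.* Negating a weight vector can be compensated in $s$. After permuting and negating, (3) lets us assume that $\frac1n\sum_i\|w_i-v_i\|^2\le Cd_\pm^2$. Let $o_i'$ be the output weights of $f_1$. Since $\sigma$ is 1-Lipschitz,
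$$\|f_t-(1-t)f_0-tf_1\|_{L^2}\le\frac{t(1-t)}n\sum_i(|o_i|+|o_i'|)\|w_i-v_i\|\le Cd_\pm.$$
The assumptions on the loss and Theorem 1 give the first claim. For the second, use $d_{\rm SM}$ and Theorem 4. ∎

## 6. Conclusion

The kernel of a rectified layer determines its neurons in a stable way. For Gaussian inputs we found the optimal modulus relating the Procrustes distance to matching up to sign. We also showed that overcompleteness governs both the recovery of signs and the weakness of CKA.

Our results concern population distances, and layers that either share an input or have jointly Gaussian pre-activations. They do not cover arbitrary deep layers of separately trained networks. We do not claim that the exponents in Theorem 7 are optimal, or that the factor $\Lambda^{3/4}$ in Theorem 4 is needed when $\omega$ is bounded.

## A. Proof of Proposition 2

Let $S_tf=f*\gamma_t$, with $S_0$ the identity. Define
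$$\Sigma(y)=\sum_{z\in\mathcal Z}|z\cdot y|^{2\lambda},\qquad V=\Sigma^{1/\lambda}.$$
For $\epsilon>0$ the function $(\epsilon+\Sigma)^{1/\lambda}$ is $C^2$. By concavity of $s\mapsto s^{1/\lambda}$ and Hölder's inequality, its Laplacian is at most
$$2(2\lambda-1)(\epsilon+\Sigma)^{1/\lambda-1}\sum_z|z\cdot y|^{2\lambda-2}\le4\lambda|\mathcal Z|^{1/\lambda}\le12\lambda.$$
Applying Itô's formula and letting $\epsilon\to0$ gives $S_tV\le V+6\lambda t$. Moreover, $\sqrt V$ is a seminorm. Hence for $u\in\operatorname{supp}\bar\mu$, $v\in\operatorname{supp}\bar\nu$ and any $y$,
$$\|u-v\|^2\le9V(u-v)\le18V(y-u)+18V(y-v).\tag{8}$$

Kantorovich duality provides functions $f$ and $g$ on the two supports with
$$f(u)-g(v)\le\|u-v\|^2,\qquad W_2^2=\int f\,d\bar\mu-\int g\,d\bar\nu.$$
Shift both so that $\min g=0$, which forces $f\le4$. Replacing $f$ by $\max(f,0)$ and $g$ by $\min(g,4)$ preserves the constraints and does not decrease the objective. We may therefore assume that both take values in $[0,4]$. Define
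$$F(y)=\max\Big\{0,\max_u[f(u)-18V(y-u)]\Big\},\qquad G(y)=\min\Big\{4,\min_v[g(v)+18V(y-v)]\Big\}.$$
By (8), $0\le F\le G\le4$. Also $F\ge f$ and $G\le g$ on the respective supports. Since $S_t$ preserves order,
$$S_tF\ge F-108\lambda t,\qquad S_tG\le G+108\lambda t.$$

The next step is a discrete form of the Lewy–Stampacchia (1970) estimate for obstacle problems. Fix $\tau>0$. The map
$$U\mapsto\max\{F,\min\{G,e^{-\lambda\tau}S_\tau U\}\}$$
is a contraction on bounded Borel functions in the supremum norm. Its fixed point $U$ satisfies $F\le U\le G$. Put $r=U-e^{-\lambda\tau}S_\tau U$.

- Where $r>0$, we have $U=F$, so $r\le F-e^{-\lambda\tau}S_\tau F\le112\lambda\tau$.
- Where $r<0$, we have $U=G$, so $r\ge G-S_\tau G\ge-108\lambda\tau$.

Thus $|r|\le112\lambda\tau$. Iterating the definition of $r$ gives $U=\sum_{j\ge0}e^{-\lambda j\tau}S_{j\tau}r$. The function $T$ is nonincreasing, since convolution contracts $L^1$. Therefore
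$$W_2^2\le\int U\,d(\bar\mu-\bar\nu)\le112\lambda\tau\Big(2+\sum_{j\ge1}e^{-\lambda j\tau}T(j\tau)\Big)\le224\lambda\tau+112\lambda\int_0^\infty e^{-\lambda t}T(t)\,dt.$$
Letting $\tau\to0$ proves the first inequality.

For the second, let $\eta^2=\int_0^{t_0}t^{1/2}T(t)^2\,dt$. Monotonicity gives $\frac23t^{3/2}T(t)^2\le\eta^2$ for $t\le t_0$. Hence $T(t)\le2\eta(t^{-3/4}+t_0^{-3/4})$ for all $t>0$. Integrating against $\lambda e^{-\lambda t}$ gives at most $C\lambda^{3/4}\eta$. ∎

## B. Proof of Proposition 3

For $\xi=\sum_u\xi_u\delta_u$, define the moment tensors $M_j=M_j(\xi)=\sum_u\xi_uu^{\otimes j}$. Since $\|M_j\|^2=\sum_{u,v}\xi_u\xi_v(u\cdot v)^j$, we have
$$\Big\|\sum_u\xi_u\phi_u\Big\|^2=\sum_{j\ge1}k_j\|M_j\|^2,\qquad\Big\|\sum_u\xi_u\phi_u\otimes\phi_u\Big\|_{\rm HS}^2=\sum_{j\ge2}\beta_j\|M_j\|^2.\tag{9}$$
The vectors span a space of dimension $d\le\min(m,2n)\le e^\lambda$. Contracting two indices of $M_{j+2}$ over this space gives $M_j$, so $\|M_j\|^2\le d\|M_{j+2}\|^2$ by Cauchy–Schwarz.

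The substitution $s=1/(4t)$ yields $J(z)=\sum_{j\ge0}\alpha_jz^j$, where
$$\alpha_j=\frac1{8\,j!}\int_\lambda^\infty s^{j-5/2}e^{-s}\,ds.$$
Thus $\alpha_0,\alpha_1\le e^{-\lambda}\le1/d$, and $\alpha_j\le\Gamma(j-\frac32)/j!\le Cj^{-5/2}$ for $j\ge2$. In particular,
$$\alpha_0\|M_0\|^2\le\|M_2\|^2,\qquad\alpha_1\|M_1\|^2\le\|M_3\|^2.$$
The left sides of (6) and (7) are $\sum_j\alpha_j\|M_{2j}\|^2$ and $\sum_j\alpha_j\|M_j\|^2$. Comparing them term by term with (9), using (2) and (4), proves both inequalities. ∎

## C. Proof of Theorem 7

Denote the neurons of the two layers by $u_i$ and $u_j'$. Fix $\delta\in(0,1/2)$ and set
$$N=\Big\lceil\log\frac{9n}{\delta^2}\Big\rceil,\qquad\kappa=\frac{96L^2N^2}{\delta^2},\qquad r=1-\frac{\delta^2}{\kappa\sqrt N},\qquad\chi_j=r^j(1-e^{-j/\kappa})^N.$$

**The filter.** Let $\psi_j$ be the orthonormal Hermite polynomials, and put $z_u=w\cdot x_0+b$. Condition on $x_0$. Two Gaussian integrations by parts show that the component of $\phi_u$ of Hermite degree $j+2$ in $g$ is
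$$\frac{(1-a)\,e^{-z_u^2/2}\,\psi_j(-z_u)}{\sqrt{2\pi(j+1)(j+2)}}\,\psi_{j+2}(w\cdot g).$$
Consequently
$$\zeta_u=(1-r^2)^{1/4}e^{-z_u^2/2}\sum_{j\ge0}\sqrt{\chi_j}\,\psi_j(-z_u)\,\psi_{j+2}(w\cdot g)$$
is the image of $\phi_u$ under a linear operator on $L^2(x_0,g)$ that multiplies each degree by a constant and does not depend on $u$. Its norm is at most
$$C(1-r)^{1/4}\sup_j\,(j+2)r^{j/2}\le C(1-r)^{-3/4}.$$
Note that $\zeta_{-u}=\zeta_u$. For $u'=(w',b')$ and $\rho=w\cdot w'$,
$$\langle\zeta_u,\zeta_{u'}\rangle=\rho^2\sqrt{1-r^2}\;\mathbb E\Big[e^{-(z_u^2+z_{u'}^2)/2}\sum_j\chi_j\rho^j\psi_j(z_u)\psi_j(z_{u'})\Big].$$
We evaluate such sums by Mehler's formula, valid for $0\le s<1$:
$$e^{-(z^2+z'^2)/2}\sum_js^j\psi_j(z)\psi_j(z')=\frac1{\sqrt{1-s^2}}\exp\Big(-\frac{(z+z')^2}{4(1+s)}-\frac{(z-z')^2}{4(1-s)}\Big).\tag{10}$$

**Norms.** Let $\vartheta(u)=\mathbb E\exp(-z_u^2/(1+r))$. This function is even and $2L$-Lipschitz, and Jensen's inequality gives $e^{-4L^2}\le\vartheta\le1$. By (10), $\vartheta(u)$ is the value that $\|\zeta_u\|^2$ would take if $\chi_j$ were replaced by $r^j$. With $s=e^{-1/(\kappa\sqrt N)}$,
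$$0\le r^j-\chi_j\le\min(1,Ne^{-j/\kappa})\le(Ne^{-j/\kappa})^{1/\sqrt N}\le3s^j.$$
Applying (10) again,
$$0\le\vartheta(u)-\|\zeta_u\|^2\le3\sqrt{\frac{1-r^2}{1-s^2}}\le5\delta.$$

**Inner products.** Call $u,u'$ *near* if $\min_\pm\|u\pm u'\|\le2\delta$. We claim that all other pairs satisfy $|\langle\zeta_u,\zeta_{u'}\rangle|\le3e^{-N}$. By evenness we may assume that $\rho\ge0$.

If $1-\rho\ge N/\kappa$, then $\chi_j\rho^j\le r^j\big((j/\kappa)e^{-j/\kappa}\big)^N\le r^je^{-N}$. The claim follows from Cauchy–Schwarz and $\vartheta\le1$.

Otherwise $\|w-w'\|^2<2N/\kappa\le\delta^2$, so $|b-b'|>\delta$. Expand
$$\chi_j\rho^j=\sum_{l=0}^N(-1)^l\binom Nls_l^j,\qquad s_l=r\rho e^{-l/\kappa}\in[1-3N/\kappa,\ r].$$
By (10), the inner product is at most $2^N\,\mathbb E\exp(-\kappa(z_u-z_{u'})^2/(12N))$ in absolute value. By Hypothesis 6,
$$\mathbb P\big(|(w-w')\cdot x_0|>\delta/2\big)\le2e^{-\kappa\delta^2/(8L^2N)}\le2e^{-2N}.$$
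Outside this event $|z_u-z_{u'}|\ge\delta/2$, so the exponential is at most $e^{-2N}$. The total is at most $3\cdot2^Ne^{-2N}$, which proves the claim.

**Hall's condition.** Let $Z_A,Z_B$ have rows $\sqrt{p_i}\,\zeta_{u_i}$ and $\sqrt{q_j}\,\zeta_{u_j'}$. Both have HS norm at most one. For the optimal $Q$,
$$\|QZ_A-Z_B\|_{\rm HS}\le\eta:=C(1-r)^{-3/4}d_{\rm P}.$$
Hence $\|Z_A\Pi\|_{\rm HS}^2\le\|Z_B\Pi\|_{\rm HS}^2+2\eta$ for every orthogonal projection $\Pi$ of $L^2(x_0,g)$.

Given $I\subseteq\{1,\dots,n\}$, let $K_I=\sum_{i\in I}p_i\,\zeta_{u_i}\otimes\zeta_{u_i}$. Let $\Pi$ project onto the eigenspaces of $K_I$ with eigenvalues at least $\delta/n$. As $K_I$ has rank at most $n$,
$$\|Z_A\Pi\|_{\rm HS}^2\ge\operatorname{tr}K_I-\delta\ge\sum_{i\in I}p_i\vartheta(u_i)-6\delta.$$
Write $j\sim I$ if $u_j'$ is near some $u_i$ with $i\in I$. For every other $j$,
$$\|\Pi\zeta_{u_j'}\|^2\le\frac n\delta\langle\zeta_{u_j'},K_I\zeta_{u_j'}\rangle\le\frac{9n}\delta e^{-2N}\le\delta.$$
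It follows that
$$\sum_{i\in I}p_i\vartheta(u_i)\le\sum_{j\sim I}q_j\vartheta(u_j')+7\delta+2\eta.$$

**The coupling.** By the max-flow min-cut theorem, there are numbers $f_{ij}\ge0$, supported on near pairs, with row sums at most $p_i\vartheta(u_i)$, column sums at most $q_j\vartheta(u_j')$, and total at least $\sum_ip_i\vartheta(u_i)-7\delta-2\eta$. Set
$$\pi_{ij}=\frac{f_{ij}}{\max\{\vartheta(u_i),\vartheta(u_j')\}}.$$
Its row and column sums are at most $p_i$ and $q_j$. The lower bound on $\vartheta$ gives $\sum f_{ij}/\vartheta(u_i)\ge1-C_L(\delta+\eta)$. Since $\vartheta$ differs by at most $4L\delta$ on near pairs, also $\sum\pi_{ij}\ge1-C_L(\delta+\eta)$.

Complete $\pi$ arbitrarily to a coupling. We have $\|\phi_u-\phi_{u'}\|\le C_L\|u-u'\|$, and all parameters are bounded, so $d_\pm^2\le C_L(\delta+\eta)$. Finally, $N\le C\delta^{-1/2}\log(2n)$, which gives
$$\eta\le C_L(N^{5/2}\delta^{-4})^{3/4}d_{\rm P}\le C_L\,\delta^{-4}d_{\rm P}\log^2(2n).$$
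Take $\delta=(d_{\rm P}\log^2(2n))^{1/5}$. If this value is at least $1/2$, the theorem is trivial. If it is zero, let $\delta\to0$ instead. ∎

## D. Proof of Theorem 8

**Construction.** We use the standard correspondence between linear codes and limited independence (Alon et al., 1986). Let $m=8\ell$, $n=2^\ell$ and $r=\lfloor\ell/10\rfloor$. Draw a uniformly random matrix $Y\in\mathbb F_2^{(\ell+1)\times m}$. For $z\in\mathbb F_2^{\ell+1}$ put
$$u_z=m^{-1/2}\big((-1)^{(z^TY)_i}\big)_{i\le m},\qquad\rho_z=u_z\cdot u_0.$$
Then $u_z\cdot u_{z'}=\rho_{z+z'}$. For $z\ne0$, the number $\rho_z$ is an average of $m$ independent uniform signs. Let $A$ consist of the $u_z$ with $z_{\ell+1}=0$, and $B$ of those with $z_{\ell+1}=1$, all with mass $1/n$.

For large $\ell$, the following three properties hold together with positive probability.

1. *For every $z\ne0$, $|\rho_z|\le1/2$.* By Hoeffding's inequality, this fails with probability at most $2^{\ell+2}e^{-\ell}\to0$.

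2. *For $j\le r$, $M_j(\mu)=M_j(\nu)$, and both vanish when $j$ is odd. Also $M_2(\mu)=I/m$.* It suffices that any $r$ columns of the first $\ell$ rows of $Y$ be linearly independent, since any $r$ coordinates then have independent uniform signs under both $\mu$ and $\nu$. This fails with probability at most $2^{-\ell}\sum_{i\le r}\binom mi\le2^{-\ell}(80e)^{\ell/10}\to0$.

3. *The higher moments satisfy*
$$\sum_{j>r}\beta_j\Big(\|M_j(\mu-\nu)\|^2+\mathbf 1_{\{j\text{ odd}\}}\|M_j(\mu)\|^2\Big)\le\frac{Cr^{-3/2}}n.$$
Indeed, $\|M_j(\mu)\|^2=\frac1n\sum_{z_{\ell+1}=0}\rho_z^j$ has mean $1/n$ for odd $j$. Also $\|M_j(\mu-\nu)\|^2=\frac2n\sum_z(-1)^{z_{\ell+1}}\rho_z^j$ has mean at most $2/n$. By (4) and Markov's inequality, the bound holds with probability at least $1/2$.

Fix such a matrix $Y$, and note that $r\asymp\Lambda$.

**Part (b).** Property 1 and (3) give $d_\pm^2(A,B)\ge k_1$ and $d_{\rm SM}^2(A,-A)\ge k_1$. By Property 2, the weight matrix of each layer satisfies $W^TW=(n/m)I$. Hence $\omega\asymp n/m$ by (5).

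By (9), $\|K_A\|_{\rm HS}^2\ge\beta_2/m$ and $\|K_A-K_B\|_{\rm HS}^2\le Cr^{-3/2}/n$. Therefore
$$d_{\rm CKA}^2(A,B)\le\frac{\|K_A-K_B\|_{\rm HS}^2}{\|K_A\|_{\rm HS}^2}\le Cr^{-3/2}\frac mn.$$

To bound Procrustes distances we may replace $\phi_u$ by $\bigoplus_j\sqrt{k_j}\,u^{\otimes j}$, which has the same inner products. Then $H_A$ splits into blocks $H^{(j)}$ with rows $\sqrt{k_j/n}\,w_i^{\otimes j}$. Truncate $H_A$ and $H_B$ to the blocks with $j\le r/2$. The two truncations have the same matrix $H^*H$, because its entries are fixed multiples of moments of order at most $r$. An orthogonal matrix therefore maps one truncation to the other, and
$$d_{\rm P}^2(A,B)\le4\sum_{j>r/2}k_j.\tag{11}$$
By (2), this is at most $Cr^{-3/2}$.

Passing from $A$ to $-A$ negates $H^{(1)}$ and fixes every other block. Let $\Pi=(m/n)WW^T$, which is the projection onto the column space of $H^{(1)}$. Taking $Q=I-2\Pi$ gives
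$$d_{\rm P}^2(A,-A)\le4\sum_{j\text{ even}}\|\Pi H^{(j)}\|_{\rm HS}^2=4m\sum_{j\text{ even}}k_j\|M_{j+1}(\mu)\|^2\le Cr^{-3/2}\frac mn.$$
The last step uses $\beta_{j+1}=2k_1k_j$ together with Properties 2 and 3.

**Part (a).** The upper bound follows from Theorem 1 and $d_\pm^2\le4$.

For the lower bound, given $m$ and $n$, put $\ell=\min\{\lfloor m/8\rfloor,\lfloor\log_2n\rfloor-1\}$. If $\ell$ is large, then $\ell\asymp\Lambda$ and we take the layers above, embedded in $\mathbb R^m$. Otherwise $\Lambda$ is bounded, and we take $A$ and $B$ to be single orthogonal neurons. In both cases the widths are at most $n/2$, all inner products between the layers lie in $[-1/2,1/2]$, and $d_{\rm P}(A,B)\le C\Lambda^{-3/4}$.

For $s\in(0,1]$, let $\alpha=\sqrt{(1+s)/2}$ and $\alpha'=\sqrt{(1-s)/2}$. Let $A_s$ and $B_s$ have weight distributions $\alpha^2\mu+\alpha'^2\nu$ and $\alpha'^2\mu+\alpha^2\nu$. Every coupling moves mass at least $s$ between the supports of $\mu$ and $\nu$, so $d_\pm^2(A_s,B_s)\ge k_1s$.

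Let $Q$ be optimal for $(A,B)$, and put $H_\pm=(QH_A\pm H_B)/2$. Up to orthogonal maps, the representations of $A_s$ and $B_s$ are
$$(\alpha,\alpha')\otimes H_++(\alpha,-\alpha')\otimes H_-\qquad\text{and}\qquad(\alpha',\alpha)\otimes H_++(\alpha',-\alpha)\otimes H_-.$$
The planar rotation taking $(\alpha,\alpha')$ to $(\alpha',\alpha)$ moves every unit vector by $\sqrt2(\alpha-\alpha')\le\sqrt2s$. The vectors $(\alpha,-\alpha')$ and $(\alpha',-\alpha)$ are the same distance apart. Applying this rotation to the first factor,
$$d_{\rm P}(A_s,B_s)\le2\sqrt2\,s\,\|H_-\|_{\rm HS}\le Cs\Lambda^{-3/4}.$$
The choice $s=\min\{1,\Lambda^{3/4}\varepsilon/C\}$ completes the proof. ∎

## References

Alon, N., Babai, L., and Itai, A. A fast and simple randomized parallel algorithm for the maximal independent set problem. *Journal of Algorithms*, 1986.

Brown, D., Vyas, N., and Bansal, Y. On privileged and convergent bases in neural network representations. *ICML Workshop on High-dimensional Learning Dynamics*, 2023.

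Cho, Y. and Saul, L.K. Kernel methods for deep learning. *NeurIPS*, 2009.

Entezari, R., Sedghi, H., Saukh, O., and Neyshabur, B. The role of permutation invariance in linear mode connectivity of neural networks. *ICLR*, 2022.

Fuchs, C.A. and Caves, C.M. Mathematical techniques for quantum communication theory. *Open Systems & Information Dynamics*, 1995.

Godfrey, C., Brown, D., Emerson, T., and Kvinge, H. On the symmetries of deep learning models and their internal representations. *NeurIPS*, 2022.

Harvey, S.E., Larsen, B.W., and Williams, A.H. Duality of Bures and shape distances with implications for comparing neural representations. arXiv:2311.11436, 2023.

Khosla, M. and Williams, A.H. Soft matching distance: A metric on neural representations that captures single-neuron tuning. arXiv:2311.09466, 2023.

Khosla, M., Williams, A.H., McDermott, J., and Kanwisher, N. Privileged representational axes in biological and artificial neural networks. bioRxiv, 2024.

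Kornblith, S., Norouzi, M., Lee, H., and Hinton, G. Similarity of neural network representations revisited. *ICML*, 2019.

Lewy, H. and Stampacchia, G. On the smoothness of superharmonics which solve a minimum problem. *Journal d'Analyse Mathématique*, 1970.

Li, Y., Yosinski, J., Clune, J., Lipson, H., and Hopcroft, J. Convergent learning: Do different neural networks learn the same representations? *ICLR*, 2016.

Nguyen, X. Convergence of latent mixing measures in finite and infinite mixture models. *Annals of Statistics*, 2013.

Rolnick, D. and Kording, K.P. Reverse-engineering deep ReLU networks. *ICML*, 2020.

Tsuchida, R., Roosta-Khorasani, F., and Gallagher, M. Invariance of weight distributions in rectified MLPs. *ICML*, 2018.

Williams, A.H., Kunz, E., Kornblith, S., and Linderman, S.W. Generalized shape metrics on neural representations. *NeurIPS*, 2021.

Yamins, D. and Nayebi, A. Contravariance theory: Strong alignment for minimal solutions to hard tasks. arXiv:2607.08561, 2026.

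Zheng, Z. Polynomial learning of positive ReLU networks under Gaussian inputs. arXiv:2610.25116, 2026.

Zhou, M., Ge, R., and Jin, C. A local convergence theory for mildly over-parameterized two-layer neural network. *COLT*, 2021.
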